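# Amortized Variational Inference: How Much Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorized variational inference (F-VI) optimizes one factor per latent variable, whereas amortized variational inference (A-VI) computes all factors with a shared inference function. For hidden Markov models, Margossian and Blei showed that a function of a subset of the observations does not in general reproduce F-VI's solution. We ask whether a function of a *summary* does, as in a bidirectional recurrent network, and how large the summary must be. With $K$ states, the exact posterior needs only $K-1$ numbers in each direction, or $O(\log(1/\varepsilon))$ bits at accuracy $\varepsilon$. We prove that its factorized approximation needs strictly more. Unless the latent states are independent, closing the amortization gap takes at least $n$ numbers after $n$ observations. For generic weakly coupled chains, a gap of $\varepsilon$ per observation takes $\Theta(\log^{2-1/K}(1/\varepsilon))$ bits, even on data drawn from the model. For one four-state model, the worst-case memory is polynomial in $1/\varepsilon$, exponentially more than exact inference requires.

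## 1 INTRODUCTION

A hidden Markov model (HMM) explains observations $\mathbf x=x_{1:N}$ by a latent Markov chain $\mathbf z=z_{1:N}$:

$$p(\mathbf z,\mathbf x)=p(z_1)\prod_{n=2}^N P_{z_{n-1}z_n}\prod_{n=1}^N p(x_n\mid z_n).$$

*Factorized variational inference* (F-VI) replaces the posterior by the product distribution $q$ that minimizes $\mathrm{KL}(q(\mathbf z)\,\|\,p(\mathbf z\mid\mathbf x))$. *Amortized variational inference* (A-VI) obtains the factors from an inference function. The extra divergence it incurs is the *amortization gap* (Cremer et al., 2018).

Margossian and Blei (2024) call an inference function *ideal* if it returns F-VI's optimal factors. They show that simple hierarchical models have an ideal function of $x_n$ alone. They also show that for an HMM, enlarging the input to a strict subset of $\mathbf x$ need not be enough.

The exact posterior marginal of $z_n$ also depends on every observation, yet it is easy to amortize: the forward–backward algorithm compresses the past and the future into $K-1$ numbers each. This suggests that subsets are simply the wrong input, and that a small recurrent network should be ideal. So we ask: how much must an inference function remember in order to match F-VI?

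The answer is that the approximation is harder to amortize than the posterior it approximates.

| Target | Exactly, after $n$ observations | To within $\varepsilon$ per observation |
|---|---|---|
| Exact posterior (classical) | $K-1$ numbers | $O(\log(1/\varepsilon))$ bits |
| F-VI, generic weakly coupled chain | at least $n$ numbers | $\Theta(\log^{2-1/K}(1/\varepsilon))$ bits |
| F-VI, a four-state chain, worst case | at least $n$ numbers | $\varepsilon^{-\Theta(1)}$ bits |

The reason is that exact inference passes a function of the next *state*, which takes $K$ values. F-VI must pass a function of the next *factor*, which ranges over a simplex. Our proofs measure how many such functions the data can produce.

**Plan.** In §2 we define recurrent inference functions and their memory. In §3 we state the three results and outline their proofs. Complete proofs are in Appendix A.

**Related work.** The closest result is the HMM proposition of Margossian and Blei (2024), which concerns subsets of the data and does not address summaries. Bayer et al. (2021) likewise analyze the cost of withholding inputs from an inference network. Krishnan et al. (2017) compare factorized and structured recurrent encoders empirically, and Chagneux et al. (2022) give error bounds for structured ones. We know of no earlier lower bound on the state needed to match F-VI.

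Some continuous-state models have no finite-dimensional exact filter (Hazewinkel et al., 1983). Here the exact filter is finite-dimensional, and the obstruction is created by the approximation. Feng and Meng (2026) study finite memory for prediction and generation with HMMs. Hutter et al. (2021) count the bits that describe a recurrent network, whereas we count the bits in its state.

We use several standard ideas: Dobrushin-type contraction, covering analytic functions by their Taylor coefficients (Kolmogorov and Tikhomirov, 1959), sublevel estimates for analytic functions (Nazarov et al., 2003), and the index problem of communication complexity (Kremer et al., 1999).

## 2 PRELIMINARIES

The states are $0,\dots,K-1$, and the initial law and transition matrix $P$ are positive. Global parameters are held fixed. Given $z_n=a$, the observation $x_n\in\mathbb R^{K-1}$ is Gaussian with identity covariance, and the $K$ means are affinely independent.

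We identify a factor with its probabilities on the nonzero states, $\nu_n\in\Delta=\{\nu\in\mathbb R_+^{K-1}:\mathbf 1^\top\nu\le1\}$. Up to a constant, the evidence lower bound (ELBO) is

$$\mathcal L(\nu)=\sum_{n=1}^N\big[h_n^\top\nu_n+H(\nu_n)\big]+\sum_{n=1}^{N-1}\nu_n^\top B\nu_{n+1},\qquad B_{ab}=\log\frac{P_{ab}P_{00}}{P_{a0}P_{0b}}.$$

Here $H$ is the entropy of the factor. The *field* $h_n$ is an invertible affine function of $x_n$, the same function for all $1<n<N$.

Let $\sigma(h)=e^h/(1+\mathbf 1^\top e^h)$. Exponentials and logarithms of vectors are taken entrywise. Every maximizer $\nu^*$ satisfies the coordinate ascent (CAVI) rule

$$\nu_n=\sigma(h_n+B^\top\nu_{n-1}+B\nu_{n+1}),\qquad \nu_0=\nu_{N+1}=0. \tag{1}$$

We measure the dependence between states by the *coupling*

$$\kappa=\frac14\max_{a,b,c,d}\log\frac{P_{ac}P_{bd}}{P_{ad}P_{bc}}.$$

It vanishes exactly when $B=0$, that is, when the states are independent.

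**Definition 2.1.** A *recurrent inference function* consists of fixed initial states and measurable maps

$$s_n=F(s_{n-1},x_n),\qquad s'_n=F'(s'_{n+1},x_n),\qquad \hat\nu_n=f(s_{n-1},x_n,s'_{n+1}).$$

It uses $b$ *bits* if each state takes at most $2^b$ values. Its gap is $\mathrm{Gap}(\mathbf x)=\max\mathcal L-\mathcal L(\hat\nu)$.

The maps may be arbitrarily complex, but they are shared across sequences. Otherwise they could memorize the answer.

**Definition 2.2.** Let $b_{\rm avg}(\varepsilon)$ be the fewest bits that achieve $\limsup_N \mathbb E\,\mathrm{Gap}(\mathbf x)/N\le\varepsilon$ when $\mathbf x$ is drawn from the model. Define $b_{\max}(\varepsilon)$ in the same way, with $\sup_{\mathbf x}$ in place of $\mathbb E$. Thus $b_{\rm avg}\le b_{\max}$.

**Remark 2.3.** Our lower bounds hold for every rule $\hat\nu_n=f_n(s_{n-1},x_{n:N})$ in which $s_{n-1}$ is a function of $x_{1:n-1}$. The summary need not be recursive, the future may be read in full, and the maps may depend on $n$ and $N$.

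**Remark 2.4.** For positive $P$, the exact forward and backward recursions contract Hilbert's projective metric (Birkhoff, 1957). After each transition step, the normalized messages lie in a fixed compact subset of the open simplex. Rounding them to $O(\log(1/\varepsilon))$ bits therefore gives all posterior marginals and transition probabilities within a factor $e^{\varepsilon}$.

## 3 MEMORY OF AN INFERENCE FUNCTION

We first show that a recurrent inference function with a continuous, finite-dimensional state cannot be ideal.

**Theorem 3.1.** *Suppose $\kappa>0$ and $1\le n<N$. Let $s(x_{1:n})\in\mathbb R^m$ be continuous, and let $f$ be any function. If $f(s(x_{1:n}),x_{n+1:N})$ is factor $n+1$ of an optimal F-VI solution for every $\mathbf x$, then $m\ge n$.*

*Proof.* See Appendix A.4.

When $\kappa=0$, the optimal factor is simply $\sigma(h_n)$. So recurrence adds no finite-state HMM of this kind to the models that can be amortized exactly. When $K=2$, the observations are scalars, and the theorem says that the past cannot be compressed by even one dimension.

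To quantify the gap, call $P$ *generic* if, for some labeling of the states, $B$ is invertible and has a row with no zero entry. Almost every $P$ is generic. So is every chain with one value on the diagonal of $P$ and a different value off it, since $B$ is then a nonzero multiple of $I+\mathbf 1\mathbf 1^\top$.

**Theorem 3.2.** *As $\varepsilon\to0$, with constants depending only on the model:*

1. *If $P$ is generic, then $b_{\rm avg}(\varepsilon)=\Omega(\log^{2-1/K}(1/\varepsilon))$. For every $P$ with $\kappa>0$, $b_{\rm avg}(\varepsilon)=\Omega(\log^{3/2}(1/\varepsilon))$.*
2. *If $\kappa<1/2$, then $b_{\max}(\varepsilon)=O(\log^{2-1/K}(1/\varepsilon))$.*

*In particular, both quantities are $\Theta(\log^{2-1/K}(1/\varepsilon))$ for generic $P$ with $\kappa<1/2$.*

*Proof.* See Appendices A.5 and A.6.

**Remark 3.3.** When $\kappa<1/2$, the optimum is unique and CAVI converges geometrically. The extra memory is therefore not caused by local optima.

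We now outline the proof. Write $L=\log(1/\varepsilon)$. The past acts on the present through a message, an analytic function on $\Delta$. If we store the last $J$ observations, the message from the older past matters only on a ball of radius $e^{-cJ}$. There it is described by a Taylor polynomial of degree about $L/J$. This takes $J+(L/J)^{K-1}$ numbers of $L$ bits each, and the best choice is $J=L^{1-1/K}$.

The main work is to show that no encoding does better. When the observations strongly favor one state, an observation $j$ steps back perturbs the message approximately by $\log(1+t^ja_j^\top\xi)$, for a small $t$ and a suitable coordinate $\xi$. We choose the directions $a_j$ so that these functions are quantitatively independent. The choice uses complex data, and analyticity transfers the conclusion to real data of sufficient probability.

### 3.1 EXAMPLE: A FACTORIAL HMM

Without weak coupling, the memory can be far larger. Consider two independent binary chains observed jointly (Ghahramani and Jordan, 1997):

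$$z=(z',z'')\in\{\pm1\}^2,\qquad P_{z\tilde z}\propto\exp\big(\tfrac12z'\tilde z'+2z''\tilde z''\big). \tag{2}$$

**Theorem 3.4.** *For the model (2), $b_{\max}(\varepsilon)=\Omega(\varepsilon^{-1/16})$. For every positive $P$, $b_{\max}(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* See Appendix A.7.

Under F-VI, the means of the first chain behave like a stretched string, and short pieces of the second chain behave like switches. The past attaches many switches to the string, each with its own threshold. The present observation pulls the string to a chosen height, and the optimal factor reveals which thresholds lie nearby. The past thus stores a table that the present can query.

## 4 DISCUSSION

We determined how much an inference function must remember to reproduce F-VI in generic weakly coupled HMMs, and showed that strong coupling can raise the cost exponentially. For these models, a richer variational family is cheaper to amortize. By Remark 2.4, a Markov variational family comes within $\varepsilon$ of the *true posterior* using $O(\log(1/\varepsilon))$ bits. Whenever the states are dependent, the factorized family needs more than this just to come within $\varepsilon$ of its own optimum.

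Several questions remain open. For $\kappa\ge1/2$ our bounds do not match. The example (2) uses a specially tuned coupling and adversarial data, and we do not know which matrices require polynomial memory. Our lower bounds also concern one pass in each direction. Stacked bidirectional layers let the future inform the summary of the past, and it would be useful to know how depth trades against memory.

## A MISSING PROOFS

Throughout, $c$ and $C$ are positive constants that depend only on the model and may change from line to line.

### A.1 The CAVI rule at small activities

Number the sites backward from the present. Site $0$ is the present, site $j>0$ lies $j$ steps in the past, and negative sites lie in the future. In terms of the *activities* $w_j=e^{h_j}$, rule (1) reads

$$\nu_j=\frac{w_j\circ\exp(B\nu_{j-1}+B^\top\nu_{j+1})}{1+w_j^\top\exp(B\nu_{j-1}+B^\top\nu_{j+1})}, \tag{3}$$

where $\circ$ is the entrywise product.

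Fix a small constant $\rho\in(0,1)$ and allow complex activities with $|w_j|_\infty<\rho$. On $|\nu_{j\pm1}|_\infty\le1$, the right side of (3) is then bounded by $1/(2K)$ and is $1/4$-Lipschitz in each neighbor, in the sup norm.

On any finite chain with zero boundary values, (3) therefore has a unique solution $\nu(w)$ in the unit polydisc, and this solution is holomorphic in $w$. For positive $w$ it is the unique F-VI optimum.

Let $\varphi(w)=\mathbf 1^\top\nu_0(w)$, so that $|\varphi|\le1/2$. Write $\varphi_\alpha=[w_0^\alpha]\varphi$ for its Taylor coefficients in $w_0$ at $0$. For positive $w$, the envelope theorem gives $\nu_{j,a}=\partial(\max\mathcal L)/\partial h_{j,a}$. By symmetry of second derivatives,

$$w_{j,a}\frac{\partial\nu_{0,a'}}{\partial w_{j,a}}=w_{0,a'}\frac{\partial\nu_{j,a}}{\partial w_{0,a'}}.$$

This identity extends to complex $w$. Summing over $a'$ and comparing coefficients gives, for $j\neq0$,

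$$w_{j,a}\frac{\partial\varphi_\alpha}{\partial w_{j,a}}=|\alpha|\,[w_0^\alpha]\nu_{j,a}. \tag{4}$$

### A.2 A determinant bound

Say that $P$ has *order* $d$ if, for some labeling, there are sets $S,S'$ of $d$ nonzero states such that $B[S,S']$ and $B[S',S]$ are invertible and each has a row without zeros. A generic $P$ has order $K-1$.

Every $P$ with $\kappa>0$ has order $1$. If $B_{aa}\ne0$ in some labeling, take $S=S'=\{a\}$. Otherwise $P_{aa}P_{bb}=P_{ab}P_{ba}$ for all $a,b$, which makes $B$ antisymmetric. Then take $S=\{a\}$ and $S'=\{b\}$ with $B_{ab}\neq0$.

Suppose $P$ has order $d$. Put $S_j=S$ for even $j$ and $S_j=S'$ for odd $j$, and let $B_j=B[S_j,S_{j-1}]$. Let $\beta_j^\top$ be a row of $B_{j+1}$ without zeros, and set $g_j=\sum_{a\in S_j}\beta_{j,a}\nu_{j,a}$.

For $k\ge1$, there are $r=\binom{k+d}{d}-1$ multi-indices supported on $S_0$ with degree between $1$ and $k$. List them as $\alpha_1,\dots,\alpha_r$, with the degrees $l_j=|\alpha_j|$ non-increasing. On any chain containing the sites $0,\dots,r$, define

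$$\Psi=(\varphi_{\alpha_i})_{i\le r},\qquad D=\det\big([w_0^{\alpha_i}]g_j\big)_{i,j\le r}.$$

Both are functions of the activities other than $w_0$. Write $y=(w_1,\dots,w_r)$. By (4),

$$D=\det\big(\operatorname{diag}(1/l_i)\cdot\partial_y\Psi\cdot R\big), \tag{5}$$

where column $j$ of $R$ has entries $\beta_{j,a}w_{j,a}$ at the coordinates $(j,a)$, $a\in S_j$. These columns have disjoint supports, so $\|R\|\le C$.

**Lemma A.1.** *We have $|D|\le e^{Ckr}$ on the polydisc of radius $\rho$, and $|D|\ge e^{-Ckr^2}$ at some complex point with $|w|_\infty\le\rho/16$. The constants do not depend on the length of the chain.*

*Proof.* The entries of the determinant are at most $C\rho^{-k}$ by Cauchy's estimate. Hadamard's inequality gives the upper bound.

*Step 1: a curve of activities.* Set $w_{j,a}=0$ unless $0\le j\le r$ and $a\in S_j$. The corresponding $\nu_{j,a}$ vanish, so we regard $\nu_j$ as a vector in $\mathbb C^{S_j}$.

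Let $e_1,\dots,e_r$ be vectors with entries of modulus one, to be chosen below, and put $E_j=\operatorname{diag}(e_j)$. With $e_0=e_{r+1}=0$, define

$$w_j(t)=\frac{te_j\circ\exp(-tB_je_{j-1}-tB_{j+1}^\top e_{j+1})}{1-t\mathbf 1^\top e_j},\qquad1\le j\le r.$$

This curve is holomorphic and bounded by $\rho/16$ on a disc $|t|\le t_0$ of constant radius. When $w_0=0$, the solution of (3) is $\nu_j=te_j$.

For nearby $w_0$, write $v_j=\nu_j-te_j$, and put $v_j=tE_ju_j$ for $1\le j\le r$. Equation (3) at these sites becomes

$$B_jv_{j-1}=\log(\mathbf 1+u_j)-\log\Big(1-\frac{te_j^\top u_j}{1-t\mathbf 1^\top e_j}\Big)\mathbf 1-B_{j+1}^\top v_{j+1},\qquad v_{r+1}=0. \tag{6}$$

*Step 2: solving from the far end.* Define $M_0=B_1$ and $M_j=B_{j+1}E_jM_{j-1}$. For $t\ne0$, parametrize the solutions of (6) by $u_r=t^{r-1}M_{r-1}\xi$ with $\xi\in\mathbb C^d$. We claim that

$$B_{j+1}v_j=\Lambda_j(t,t^j\xi),\qquad 0\le j\le r, \tag{7}$$

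where $\Lambda_j$ is holomorphic near the origin, $\Lambda_j(t,0)=0$, and

$$\Lambda_r(t,\zeta)=M_r\zeta,\qquad \Lambda_j(0,\zeta)=\log(\mathbf 1+M_j\zeta)\quad(j<r).$$

The case $j=r$ is immediate. Assume the claim for all indices from $j\geq 1$ up to $r$, and put $\zeta=t^{j-1}\xi$. Then

$$u_j=t^{-1}(B_{j+1}E_j)^{-1}\Lambda_j(t,t\zeta).$$

This is holomorphic in $(t,\zeta)$, vanishes at $\zeta=0$, and equals $M_{j-1}\zeta$ at $t=0$. The vector $v_{j+1}$ is either zero or $B_{j+2}^{-1}\Lambda_{j+1}(t,t^2\zeta)$. So the last two terms of (6) vanish both at $t=0$ and at $\zeta=0$. This proves the claim for $j-1$.

*Step 3: the leading term.* Put $a_j=M_{j-1}^\top\operatorname{diag}(\beta_j)e_j$. By (7), for $|\alpha|\ge1$,

$$[\xi^\alpha]g_j=t^{j|\alpha|}\big(c_{j,\alpha}+O(t)\big).$$

When $|\alpha|=l_j=l$, the coefficient is

$$c_{j,\alpha}=\frac{(-1)^{l-1}}{l}\binom l\alpha a_j^\alpha .$$

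This includes $j=r$, because $l_r=1$.

Expand the determinant of these coefficients over permutations. By the rearrangement inequality, the smallest power of $t$ is $p=\sum_jjl_j\le kr^2$. It is attained exactly when every $j$ receives a multi-index of degree $l_j$. Hence the determinant is $t^p(c_*+O(t))$, where

$$|c_*|=\prod_{l=1}^k\Big|\det\big(c_{j,\alpha}\big)_{l_j=l,\ |\alpha|=l}\Big|.$$

To return to the variable $w_0$, use (3) at site $0$:

$$w_0=\frac{\nu_0\circ\exp(-B_1^\top\nu_1)}{1-\mathbf 1^\top\nu_0},\qquad \nu_0=B_1^{-1}\Lambda_0(t,\xi).$$

The map $\xi\mapsto w_0$ fixes the origin and has Jacobian $I+O(t)$ there. By uniqueness, the solution we constructed is $\nu(w)$. The substitution acts on Taylor coefficients by a block triangular matrix with diagonal blocks $I+O(t)$. Therefore

$$D(w(t))=t^p\big(c_*+O(t)\big). \tag{8}$$

*Step 4: choosing the directions.* Choose $e_1,e_2,\dots$ in order, noting that $a_j$ depends only on $e_1,\dots,e_j$. At step $j$, let $l=l_j$. Take a unit vector $(q_\alpha)_{|\alpha|=l}$ such that $\sum_\alpha q_\alpha c_{i,\alpha}=0$ for all $i<j$ with $l_i=l$. By Parseval's identity, the homogeneous polynomial

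$$Q(a)=\sum_{|\alpha|=l} q_\alpha\binom l\alpha a^\alpha$$

has modulus at least $1$ somewhere on the unit torus.

The linear map $e_j\mapsto a_j$ has an inverse of sup norm at most $C^j$. So $|Q(a_j)|\ge C^{-jl}$ for some $e_j$ in the closed unit polydisc. By the maximum principle, we may take $e_j$ on the torus.

Row $j$ is then at distance at least $C^{-jl}/l$ from the span of the earlier rows of its block. Multiplying these distances gives $|c_*|\ge e^{-Ckr^2}$. Finally, (8) and Cauchy's estimate give

$$\max_{|t|=t_0}|D(w(t))|\ge|c_*|\,t_0^p\ge e^{-Ckr^2}.$$

This last step requires no bound on the $O(t)$ terms. ∎

### A.3 From complex to real data

The next lemma is a simple relative of the estimates of Nazarov et al. (2003).

**Lemma A.2.** *Let $g$ be holomorphic on the unit polydisc of $\mathbb C^m$, with $|g|\le1$. Suppose $|g(\zeta)|\ge\delta$ for some $|\zeta|_\infty\le1/16$. Then $|g|\ge\delta^C$ on a fraction at least $8^{-m}$ of $[1/16,3/16]^m$, where $C$ is absolute.*

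*Proof.* If $\psi$ is holomorphic and bounded by $1$ on the unit disc, then

$$\int_{-1/2}^{1/2}\log\frac1{|\psi(s)|}\,ds\le C\log\frac1{|\psi(s_0)|}\qquad\text{for }|s_0|\le\tfrac12. \tag{9}$$

Indeed, $-\log|\psi|$ is a nonnegative harmonic function plus a sum of Green functions. Harnack's inequality handles the harmonic part and the poles of modulus above $3/4$. Each remaining Green function has bounded integral and is bounded below at $s_0$ by a positive constant.

Let $U=-\log|g|$ and $o=\mathbf 1/8$. We apply (9) three times.

1. The line $\operatorname{Re}\zeta+4s\operatorname{Im}\zeta$ passes through $\zeta$ at $s=i/4$. Some real $|s|\le1/4$ gives a real point $x'$ with $|x'|_\infty\le1/8$ and $U(x')\le CU(\zeta)$.
2. The line $o+2s(x'-o)$ passes through $x'$ at $s=1/2$. Some real $|s|\le1/16$ gives $x''$ with $|x''-o|_\infty\le1/32$ and $U(x'')\le CU(\zeta)$.
3. Average over the lines $x''+sv$, with $v$ uniform on $[-1/16,1/16]^m$. Some fixed $s\in[1/4,1/2]$ satisfies $\mathbb E_vU(x''+sv)\le CU(\zeta)$.

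The points $x''+sv$ fill a subcube of $[1/16,3/16]^m$ of relative volume at least $4^{-m}$. By Markov's inequality, $U\le2CU(\zeta)$ on half of it. ∎

From now on, let $\mathcal I=[\rho/16,3\rho/16]$.

### A.4 Proof of Theorem 3.1

Use order $d=1$ and $k=r=n$, with time $n+1$ as the present. By Lemmas A.1 and A.2, $D\ne0$ at a point whose activities lie in $\mathcal I$. Fix the future activities at that point.

By (5), $\partial_y\Psi$ has rank $n$ there, so $\Psi$ is injective on a small $n$-dimensional disc of pasts. If two pasts in this disc have the same summary, they give the same $\varphi$ for all $w_0\in\mathcal I^{K-1}$. They then have the same Taylor coefficients $\Psi$, so they coincide.

Thus $s$ is continuous and injective on an $n$-dimensional disc. Invariance of domain gives $m\ge n$. ∎

### A.5 Proof of the lower bound in Theorem 3.2

We show that order $d$ implies $b_{\rm avg}(\varepsilon)\ge c\log^{2-1/(d+1)}(1/\varepsilon)$.

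Take $k$ large and put $\ell=kr$. Consider a window of sites $|j|\le T$, where $T\ge r$ is chosen in Step 3. Let $\varphi$, $\Psi$ and $D$ refer to this window with zero boundary values. Fix the data outside the window, and for now draw the activities inside it uniformly from $\mathcal I$. Split them into $w_0$, the recent past $y\in\mathcal I^m$ with $m=(K-1)r$, and the rest $\omega$. The constants in Steps 1 and 2 do not depend on $T$.

*Step 1: many directions matter.* By Lemmas A.1 and A.2, $|D(y,\omega)|\ge e^{-Cr\ell}$ with probability at least $8^{-2TK}$.

By Cauchy's estimate, the first two derivatives of $\Psi$ in $y$ have norm at most $e^{C\ell}$ on $\mathcal I^m$. By (5), wherever $|D|\ge e^{-Cr\ell}$, the product of the $r$ singular values of $\partial_y\Psi$ is at least $e^{-Cr\ell}$. So at least $\lceil r/2\rceil$ of them exceed $2e^{-C_1\ell}$, for a constant $C_1$.

Partition $\mathcal I^m$ into equal cubes of side $\tau\ge e^{-C\ell}$, small enough that $\partial_y\Psi$ varies by at most $e^{-C_1\ell}$ on each. Given $\omega$, call a cube *good* if it contains a point as above. The random $y$ lies in a good cube with probability at least $8^{-2TK}$.

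Each good cube has a subspace $V$ of dimension $\lceil r/2\rceil$ such that, within the cube,

$$|\Psi(y)-\Psi(y')|\ge e^{-C_1\ell}|y-y'|\qquad\text{whenever }y-y'\in V.$$

*Step 2: a small summary loses them.* Suppose in addition that $|y-y'|\ge\tau e^{-\ell}$. Then the function $\varphi(y,\cdot)-\varphi(y',\cdot)$ of $w_0$ has a Taylor coefficient of degree at most $k$ and modulus at least $e^{-C\ell}$. By Cauchy's estimate, it has modulus at least $e^{-C\ell}$ somewhere in $|w_0|_\infty\le\rho/16$. Lemma A.2 in dimension $K-1$ now gives

$$\|\varphi(y,\cdot)-\varphi(y',\cdot)\|_2>2\delta,\qquad \delta=e^{-C_2\ell},$$

where the norm is taken over uniform $w_0\in\mathcal I^{K-1}$.

Fix any function $\psi$ of $w_0$, and consider the set of $y$ in the cube with $\|\varphi(y,\cdot)-\psi\|_2\le\delta$. This set meets each translate of $V$ in a set of diameter at most $\tau e^{-\ell}$. Its projection on $V^\perp$ has diameter at most $\tau\sqrt m$. For large $k$, its relative volume is therefore at most

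$$m^{m/2}e^{-\ell r/2}\le e^{-\ell r/4}.$$

Given $\omega$, the output $\hat\varphi=\mathbf 1^\top\hat\nu_0$ is one of at most $2^b$ functions of $w_0$, selected by the summary. Suppose that

$$2^b\le\tfrac12e^{\ell r/4}. \tag{10}$$

Then $\|\hat\varphi-\varphi\|_2>\delta$ on at least half of every good cube.

*Step 3: the error costs ELBO.* Let $\eta_j$ be the sup norm of the difference between $\hat\nu_j$ and its CAVI update. That update raises $\mathcal L$ by a KL divergence, which is at least $2\eta_j^2$ by Pinsker's inequality. The gains add when we update all even sites, or all odd sites. Averaging the two choices gives

$$\mathrm{Gap}\ge\sum_j\eta_j^2, \tag{11}$$

where the sum runs over the whole sequence.

Inside the window, the errors $d_j=|\hat\nu_j-\nu_j(w)|_\infty\le1$ satisfy $d_j\le(d_{j-1}+d_{j+1})/4+\eta_j$. Iterating gives

$$|\hat\varphi-\varphi|\le K\Big(2^{-T}+2\max_{|j|\le T}\eta_j\Big).$$

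Choose $T=\lceil C_3\ell\rceil\ge r$ so that $K2^{-T}\le\delta/2$. Step 2 then yields

$$\mathbb E\sum_{|j|\le T}\eta_j^2\ge\tfrac12\,8^{-2TK}\Big(\frac{\delta}{4K}\Big)^2\ge e^{-C\ell}.$$

Now draw the data from the model. Conditional on $\mathbf z$ and on the data outside the window, the law of the window's activities dominates $c^T$ times the uniform law used above. So the last bound still holds, with a larger $C$.

Summing (11) over disjoint windows gives $\liminf_N\mathbb E\,\mathrm{Gap}/N\ge e^{-C_4\ell}$ whenever (10) holds. Take the largest $k$ with $e^{-C_4\ell}>\varepsilon$. Then $\ell\asymp\log(1/\varepsilon)$ and $r\asymp\ell^{d/(d+1)}$. A gap of at most $\varepsilon$ forces (10) to fail, so $b\ge c\,\ell r$. ∎

### A.6 Proof of the upper bound in Theorem 3.2

The case $\kappa=0$ is immediate, so assume $0<\kappa<1/2$.

*Step 1: messages contract.* Use the total variation norm $\|v\|=\frac12(|v|_1+|\mathbf 1^\top v|)$. Tilting a distribution by $e^u$ moves it by at most a quarter of the oscillation of $u$. The oscillations of $(0,Bv)$ and $(0,B^\top v)$ are at most $4\kappa\|v\|$. Hence

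$$\|\sigma(h+Bv+B^\top v')-\sigma(h)\|\le\kappa(\|v\|+\|v'\|),$$

and the CAVI map is a $2\kappa$-contraction in $\max_j\|\nu_j\|$.

For a past $\mathbf h=(h_1,\dots,h_n)$, listed backward, fix $\nu_0=y\in\Delta$ and solve the CAVI equations at the sites $1,\dots,n$. Define the *message* $G_{\mathbf h}(y)=\nu_1$, with $G_\emptyset=0$. When a new field $h$ arrives, $G_{(h,\mathbf h)}(y)$ is the solution $\nu$ of

$$\nu=\sigma\big(h+By+B^\top G_{\mathbf h}(\nu)\big). \tag{12}$$

Let $\lambda\in(0,1)$ solve $\lambda=\kappa/(1-\kappa\lambda)$. By induction using (12), every message is $\lambda$-Lipschitz, and so $\nu_j(y)$ is $\lambda^j$-Lipschitz. The same equation gives

$$\sup_y\|G_{(h,\mathbf h)}-G_{(h,\mathbf h')}\|\le\lambda\sup_y\|G_{\mathbf h}-G_{\mathbf h'}\|. \tag{13}$$

Messages are also uniformly analytic. The function $\sigma$ is holomorphic and bounded on $|\operatorname{Im}h|_\infty\le1$. At a real solution, the linearized CAVI system has an inverse of max norm at most $C/(1-2\kappa)$. The implicit function theorem therefore extends every message to a complex ball of radius $c$ about each $y\in\Delta$, with bound $C$, uniformly in $n$ and $\mathbf h$.

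*Step 2: counting messages.* For small $\delta$, put $L=\log(1/\delta)$, $J=\lceil L^{1-1/K}\rceil$ and $k=\lceil CL/J\rceil$. For each past, record:

- $\min(n,J+1)$, and $\sigma(h_j)$ to precision $\delta$ for $j\le\min(n,J)$;
- if $n>J$, a point $y^\sharp$ of a fixed $\lambda^J$-net of $\Delta$ that is within $\lambda^J$ of $\nu_J(0)$;
- if $n>J$, the Taylor coefficients at $y^\sharp$ of the older message $G_{(h_{J+1},\dots,h_n)}$, up to degree $k$ and to precision $\delta$.

These coefficients are bounded by $C^{k+1}$. The record therefore takes $O(JL+k^{K-1}L)=O(L^{2-1/K})$ bits.

Suppose two pasts have the same record. For every $y$, the factor $\nu_J(y)$ lies within $2\lambda^J$ of $y^\sharp$. On that ball, the two older messages differ by at most $C\delta+(C\lambda^J)^{k+1}\le C\delta$. Moreover, $\sigma(h+u)$ is a Lipschitz function of $\sigma(h)$, uniformly over bounded $u$.

Write the CAVI equations at the sites $1,\dots,J$, with the older message substituted for $\nu_{J+1}$. The solution for one past satisfies the equations for the other up to $C\delta$. By contraction, the two full messages differ by at most $C\delta$. If $n\le J$, the same argument applies without an older message.

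Choosing one message per record gives a $C\delta$-net of the set of all messages.

*Step 3: the inference function.* The forward state is an element of this net, or a start symbol standing for $G_\emptyset$. To update it, apply (12) and round to the net. By (13), the error never exceeds $C\delta/(1-\lambda)$. The backward state is built in the same way, with $B^\top$ in place of $B$. The start symbols identify the two end positions.

Given the stored messages $\hat G$ and $\hat G'$, output the solution of

$$\hat\nu_n=\sigma\big(h_n+B^\top\hat G(\hat\nu_n)+B\hat G'(\hat\nu_n)\big).$$

This equation is a contraction, and $\nu_n^*$ solves it when the messages are exact. So $v_n=\hat\nu_n-\nu^*_n$ is $O(\delta)$, as is the difference between the log-odds of the two factors. Using (1),

$$\mathrm{Gap}=\sum_n\mathrm{KL}(\hat\nu_n\|\nu_n^*)-\sum_nv_n^\top Bv_{n+1}\le CN\delta.$$

Take $\delta=\varepsilon/C$. ∎

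### A.7 Proof of Theorem 3.4

We use the following estimate twice. Suppose that moving mass $p$ within one factor gains at least $Rp$ in expected log-likelihood. The other terms of the ELBO lose at most $H_2(p)+Cp$, where $H_2$ is the binary entropy. The net loss is at most

$$\max_p\,[H_2(p)-(R-C)p]\le e^{C-R}. \tag{14}$$

**Upper bound.** Normalize each log-likelihood vector to have maximum zero. Replace the entries below $\log\varepsilon$ by $-\infty$, and round the others down to multiples of $\varepsilon$. The new ELBO is at most the original one. By (14), its maximum is smaller by $O(N\varepsilon)$.

Cut the chain into blocks of length $T=\lceil1/\varepsilon\rceil$. Dropping the initial law and the transitions between blocks changes the objective by $O(N\varepsilon+1)$.

The forward state stores $n\bmod T$ and the last $T$ rounded vectors, and the backward state stores the next $T$. All sites of a block can then compute the same maximizer for that block. This takes $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits.

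**Lower bound.** In the model (2), a log-likelihood has the form $h'z'+h''z''+\gamma z'z''$ up to a constant, and the observation can realize any $(h',h'',\gamma)\in\mathbb R^3$.

Let $m$ and $\mu$ be the means of $z'$ and $z''$ under a factor, and write $H(m)$ for the entropy of a sign with mean $m$. By Pinsker's inequality, the mutual information of the two signs is at least half their squared covariance. Hence the factor's entropy plus $\gamma\,\mathbb E[z'z'']$ is at most

$$H(m)+H(\mu)+\gamma m\mu+\gamma^2/2. \tag{15}$$

A product factor attains this value without the last term.

We *switch off* a sign by giving it a large field $R$, setting $\gamma=0$ at its site, and subtracting its coupling constant from the fields of its active neighbors. By (14), forcing that sign to equal $+1$ costs any solution $o(1)$ as $R\to\infty$, and leaves all other means unchanged. For each $N$, take $R$ so large that the total cost is at most $1$. We may then delete the switched-off signs from the ELBO.

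*Step 1: the data.* Fix a large integer constant $M$. For $k\ge1$, put

$$T=Mk^3,\qquad\delta=\frac1{MTk^2},\qquad E=\frac{\delta^2}T.$$

A block consists of the times $-T,\dots,T$. It encodes a string $\chi\in\{0,1\}^k$ and a query $i\in\{1,\dots,k\}$. Let $a=2i-1$ and

$$A=\{0,2,\dots,2k\}\cup\{2j-1:\chi_j=1\}.$$

The function $\frac14[u^2-\operatorname{dist}(u,A)^2]=\max_{a'\in A}(a'u/2-a'^2/4)$ is convex and piecewise linear, with slopes from $0$ to $k$. So we can write

$$\tfrac14\big[u^2-\operatorname{dist}(u,A)^2\big]=\text{const}+\tfrac k2u+\sum_{l=1}^{2k}c_l|u-u_l|, \tag{16}$$

with $0\le c_l\le\frac12$, $\sum_lc_l=k/2$ and $u_l\in[0,2k]$.

Keep $z'_t$ active for $|t|<T$. Keep $z''_t$ active only on the pairs $\{-3l,-3l+1\}$ for $1\le l\le2k$. Switch off every other sign. Let $\mu_*>0$ solve $\mu_*=\tanh2\mu_*$. Apart from the fields used for switching off, the only nonzero coefficients are

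$$\gamma_{-3l}=\frac{\delta c_l}{T\mu_*},\qquad h''_{-3l}=-\gamma_{-3l}\,\delta u_l,\qquad h'_0=\frac{\delta(k+a)}{2T}.$$

The block's data before time $0$ depend only on $\chi$. Its data from time $0$ onward depend only on $i$.

*Step 2: the ELBO of a block.* The function

$$H(\mu)+H(\tilde\mu)+2\mu\tilde\mu=[H(\mu)+\mu^2]+[H(\tilde\mu)+\tilde\mu^2]-(\mu-\tilde\mu)^2$$

has exactly two maximizers, $\pm(\mu_*,\mu_*)$, and both are nondegenerate. Adding $\zeta\mu$ therefore raises its maximum by $\mu_*|\zeta|+O(\zeta^2)$. Also, $H(m)=\log2-m^2/2-\vartheta(m)$ with $0\le\vartheta(m)\le m^4$.

Maximize over everything except the means $m_t$, using (15). Since $\sum_t\gamma_t^2=O(E/M)$, the result is, up to a constant and an error $O(E/M)$,

$$-\frac14\sum_{t=-T}^{T-1}(m_{t+1}-m_t)^2-\sum_t\vartheta(m_t)+h'_0m_0+\frac\delta T\sum_lc_l|m_{-3l}-\delta u_l|, \tag{17}$$

where $m_{\pm T}=0$.

Fix $m_0=\delta u$ and write $m_t=\delta u(1-|t|/T)+e_t$, so that $e$ vanishes at $0$ and $\pm T$. With $Q=\sum_t(e_{t+1}-e_t)^2$, the first term of (17) equals $-Eu^2/2-Q/4$. Moreover,

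$$|m_{-3l}-m_0|\le6k\delta|u|/T+\sqrt{6kQ}.$$

Replace each $m_{-3l}$ by $m_0$ in the last term of (17). The error this makes, together with $-Q/4$, is at most

$$\frac{k\delta}{2T}\Big(\frac{6k\delta|u|}T+\sqrt{6kQ}\Big)-\frac Q4\le\frac EM\Big(\frac{3|u|}k+\frac32\Big).$$

Let $W(u)$ be the largest block ELBO subject to $m_0=\delta u$. Using (16) and $\vartheta\ge0$, we obtain for a constant $W_0$

$$W(u)\le W_0-\frac E4\big[(u-a)^2+\operatorname{dist}(u,A)^2\big]+\frac{CE}M\big[1+(u-a)^2\big]. \tag{18}$$

For $u\in[0,2k]$, take $e=0$. Then $\sum_t\vartheta(m_t)\le2T(2k\delta)^4=O(E/M)$, and so

$$W(u)\ge W_0-\frac E4\big[(u-a)^2+\operatorname{dist}(u,A)^2\big]-\frac{CE}M. \tag{19}$$

*Step 3: the factor at time $0$ answers the query.* Let the inference function output $\hat m_0=\delta\hat u$. Guess $\chi_i=1$ exactly when $|\hat u-a|<1/4$. Consider the quantity $(u-a)^2+\operatorname{dist}(u,A)^2$.

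- If $\chi_i=1$, it equals $0$ at $u=a$, while a wrong guess has $(\hat u-a)^2\ge1/16$.
- If $\chi_i=0$, it equals $1/2$ at $u=a+1/2$, while a wrong guess makes it at least $5/8$.

For large $M$, (18) and (19) show that a wrong guess costs at least $E/100$ in that block.

Concatenate blocks with independent uniform $\chi$ and $i$, and switch off any leftover sites. Condition on all blocks but one. The summary at time $0$ is then a $b$-bit function of $\chi$, and the guess is a function of the summary and $i$. If the error probability is at most $1/4$, Fano's inequality gives

$$b\ge k\Big(1-\frac{H_2(1/4)}{\log2}\Big)>\frac k6.$$

Thus $b\le k/6$ forces an expected loss of at least $E/400$ per block. Per observation, this is

$$\frac{E}{400(2T+1)}\ge ck^{-16}.$$

Some sequence attains at least the expected loss. Taking the largest $k$ with $ck^{-16}>\varepsilon$ gives $b_{\max}(\varepsilon)=\Omega(\varepsilon^{-1/16})$. ∎
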